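\documentclass[reprint,amsmath,amssymb,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{Communication-optimal Quantum Algorithm for Distributed Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deciding whether data held by two parties are dependent is a basic task of distributed learning. Its classical cost is governed by strong data processing: for bits with correlation $\rho$, each transmitted bit supplies at most $\rho^2$ bits of evidence against independence. We show that interactive quantum communication removes this limit. For every dependent source, however weak, the Stein exponent per transmitted qubit tends to exactly $1$ at low rate, and to exactly $2$ with prior entanglement. The reason is that significance can be amplified at an additive cost. With entanglement and enough data, a false-alarm probability $2^{-L}$ takes $L/2+O(1/\rho)$ qubits, against $\Theta(L/\rho^2)$ classical bits. For correlated bits we also determine the quantum communication complexity at every data volume $N\gtrsim L/\rho^2$: it is $\Theta\big(L+\frac1\rho+\frac{L}{\rho\log(N\rho^2/L)}\big)$. The algorithm gives significance tests for least-square fitting and softmax regression.
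\end{abstract}

\maketitle

Training data are often collected in pieces, with attributes recorded at one site and outcomes at another. Any model fitted to such data raises the question of whether the dependence it finds is real. When many candidate attributes are screened, the answer must come with a very small probability of false alarm. The communication needed for this decision has been studied since the work of Ahlswede and Csisz\'ar~\cite{AC}. Quantum channels are known to help with a related task: Tang \emph{et al.}~\cite{Tang} used quantum counting to estimate a correlation with quadratically less communication than any classical protocol. Later work treated regression with quantum output~\cite{MS} and gap tests for inner products~\cite{GP}. These results concern a fixed confidence level. Quantum error exponents have been studied for quantum sources at zero rate~\cite{SHCB}. To our knowledge, it has remained open what interactive quantum communication can do for the error exponent of classical data.

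Here we show that its advantage goes beyond the quadratic one. At low rate, the evidence carried by one qubit does not depend on the strength of the correlation at all.

The data are $N$ independent pairs $(x_i,y_i)$, all drawn from a law $P$ or all drawn from a law $Q$. Alice holds the $x_i$ and Bob holds the $y_i$. They exchange $\CC$ qubits in total, following a fixed schedule with any number of rounds, and one of them accepts or rejects. Local computation is free. An \emph{$(\alpha,L)$-test} accepts with probability at least $1-\alpha$ under $P$ and at most $2^{-L}$ under $Q$. We take $L$ to be a positive integer and logarithms to base $2$. In \emph{testing against independence}, $Q=P_X\times P_Y$ is the product of the marginals of $P$. The \emph{Stein exponent} $E(R)$ is the supremum of $\liminf L/N$ over sequences of tests with $\CC\le RN$ and $\alpha\to0$. We write $E^*(R)$ when prior entanglement is allowed. The main example is the binary source $P_\rho$, a pair of uniform signs with $\E\,xy=\rho$, tested against $P_0$.

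For one classical message, the exponent is the maximum of $I(U;Y)$ over channels from $X$ to $U$ with $I(U;X)\le R$~\cite{AC}. Its slope at $R=0$ is the strong data-processing constant of the source~\cite{AGKN}, which equals $\rho^2$ for $P_\rho$. Interactive versions were studied in Refs.~\cite{XK,KPD,ST}. Hadar \emph{et al.}~\cite[Theorems 4 and 5]{HLPS} proved that interaction does not improve this slope: after $\CC$ classical bits, the relative entropy between a party's views under $P_\rho$ and $P_0$ is at most $\rho^2\CC$. Every classical test therefore satisfies
\begin{equation}
(1-\alpha)L\le\rho^2\CC+1 .
\label{eq:classical}
\end{equation}
A single quantum message obeys the same bound up to a factor of two, as shown in the supplementary materials (SM), section~IV. Quantum counting, repeated $O(L)$ times, costs $O(\frac L\rho\log\frac2\rho)$ qubits. In all of these results, the price of significance is multiplied by the price of detecting a weak signal.

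We give an algorithm in which the two prices add, and we prove matching lower bounds (Table~\ref{tab}). They fix the slope of the quantum exponent exactly for every dependent source. For the binary source they fix the whole trade-off between communication, data volume and significance up to a constant factor.

\begin{table*}
\renewcommand\arraystretch{1.5}
\caption{Communication for testing against independence with $\alpha=1/3$ and false-alarm probability $2^{-L}$. The first three rows refer to the binary source, and $G=\log(N\rho^2/L)$. A star marks the use of prior entanglement. In the last row there are $M$ attributes, $q$ classes ($q=1$ for least squares), and some covariance of size at least $\gamma$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{llll}
Problem & Classical~\cite{AC,HLPS} & Repeated quantum counting~\cite{Tang} & This work\\
\hline
Unrestricted data volume & $\Theta(L/\rho^2)$ & $O(\frac L\rho\log\frac2\rho)$ & $L+o(L)$;\quad $\frac L2+O(\frac1\rho)\,^*$\\
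$N$ data points & $\Theta(L/\rho^2)$ & $O(\frac L\rho\log\frac2\rho)$ & $\Theta(L+\frac1\rho+\frac L{\rho G})$\\
Stein exponent per bit or qubit, $R\to0$ & $\rho^2$ & -- & $1$;\quad $2\,^*$\\
Significance of a fitted model & $\Omega(L/\gamma^2)$ & -- & $\frac L2+O(\frac{Mq\log(2Mq)}{\gamma})\,^*$\\
\end{tabular}
\end{ruledtabular}
\end{table*}

\paragraph*{Amplifying significance.}
The core subroutine runs a cheap test on $2^\ell$ blocks of data in superposition, paying for only one of them. The verdicts are stored as signs. Under $P$ nearly all signs agree, while under $Q$ they cancel. The ingredients are the reversible use of a protocol~\cite{CDNT}, the distributed Deutsch--Jozsa test~\cite{BCW,BCT}, and the nondestructive test of a maximally entangled state~\cite{HL}.

\begin{lemma}\label{lem:amp}
Let $\Pi$ be an $(\alpha,1)$-test that uses $m$ data points and $c$ qubits, and let $\ell,K\ge1$.

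(a) With entanglement, there is a $(4\alpha,\ell)$-test that uses $2^\ell m$ data points and $2c+\lceil\ell/2\rceil$ qubits.

(b) If $\Pi$ uses no entanglement, there is a $(4K\alpha,K\ell)$-test without entanglement that uses $K2^\ell m$ data points and $\ell+K(2c+\ell)$ qubits.
\end{lemma}

\begin{proof}
By sometimes accepting when $\Pi$ rejects, make the acceptance probability under $Q$ exactly $1/2$. Divide the data into blocks of $m$ points, indexed by $i\in\{0,1\}^\ell$. Purify $\Pi$, so that on block $i$ it is a unitary $U_i$ acting on a workspace state $\ket w$, followed by a local projector $F$ for acceptance. Define
\begin{equation}
V_i=U_i^\dagger(2F-I)U_i,\qquad a_i=\bra wV_i\ket w .
\end{equation}
Running $\Pi$ forward and then backward implements $V_i$ with $2c$ qubits. The numbers $a_i=2\Pr[\Pi\text{ accepts block }i]-1$ are independent. Their mean $\mu$ is $0$ under $Q$ and at least $1-2\alpha$ under $P$.

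Give each block its own copy of the workspace, and let $\ket W$ be the product of these copies. The parties share $\ket{\Phi_\ell}=2^{-\ell/2}\sum_i\ket i\ket i$. Each party, controlled on its own index register, performs its part of $V_i$ on copy $i$. The message schedule does not depend on $i$, so one channel serves all copies. The sender swaps the outgoing qubit of copy $i$ into the channel, and the receiver swaps it into an empty slot of copy $i$. After $2c$ qubits the state is
\begin{equation}
2^{-\ell/2}\sum_i\ket i\ket i\otimes V_i\ket W .
\label{eq:state}
\end{equation}

For (a), both parties measure their index in the Hadamard basis and accept if the outcomes agree. Comparing them takes $\lceil\ell/2\rceil$ qubits by superdense coding. The outcomes agree with probability
\begin{equation}
p=\Big\|2^{-\ell}\sum_iV_i\ket W\Big\|^2=2^{-\ell}+4^{-\ell}\sum_{i\ne j}a_ia_j ,
\end{equation}
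because different $V_i$ act on different copies. Averaging over the data gives
\begin{equation}
\E\,p=2^{-\ell}+(1-2^{-\ell})\mu^2 .
\label{eq:key}
\end{equation}
This equals $2^{-\ell}$ under $Q$ and is at least $1-4\alpha$ under $P$.

For (b), Alice creates $\ket{\Phi_\ell}$ by sending $\ell$ qubits, and the final measurement is changed so that it preserves this state. She prepares a register in the uniform superposition of $u\in\{0,1\}^\ell$, adds $u$ to her index, and sends the register. Bob adds $u$ to his index and checks that the register is still uniform. If the check passes, the state \eqref{eq:state} becomes $\ket{\Phi_\ell}\otimes2^{-\ell}\sum_iV_i\ket W$. The probability of passing is again $p$, and $\ket{\Phi_\ell}$ is available for reuse. The parties run $K$ such stages on fresh data and workspaces, and Bob accepts if all pass. The acceptance probability is $(\E\,p)^K$.
\end{proof}

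Applying the lemma once in each direction makes both errors small at additive cost.

\begin{theorem}\label{thm:add}
Let $P\neq Q$ be arbitrary, and suppose that some test with $c$ qubits has both error probabilities at most $1/8$. For all $\alpha\le1/2$ and $L$, there is an $(\alpha,L)$-test with entanglement and
\begin{equation}
\CC\le\frac L2+4c+\log\frac1\alpha+5 .
\end{equation}
If the given test uses no entanglement, there is an $(\alpha,L)$-test without entanglement and with
\begin{equation}
\CC\le L+O\Big(\sqrt L\,\Big[c+\log\frac{2L}\alpha\Big]\Big).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:amp}(a) with $P$ and $Q$ exchanged and $\ell=\lceil\log(4/\alpha)\rceil$. Negating the output gives an $(\alpha/4,1)$-test with $2c+\lceil\ell/2\rceil$ qubits. A second application, with $\ell=L$, proves the first bound.

For the second bound, let $K=\lceil\sqrt L\,\rceil$. One stage of Lemma~\ref{lem:amp}(b), with $P$ and $Q$ exchanged, gives an $(\alpha/4K,1)$-test with $2c+2\lceil\log(4K/\alpha)\rceil$ qubits. Now apply (b) with $K$ stages and $\ell=\lceil L/K\rceil$.
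\end{proof}

A suitable initial test always exists. Some product set $A\times B$ has different probabilities under $P$ and $Q$, so Alice can tell Bob which of sufficiently many $x_i$ lie in $A$.

\paragraph*{Testing independence.}
When $Q$ is the product of the marginals, both leading constants in Theorem~\ref{thm:add} are optimal.

\begin{theorem}\label{thm:stein}
Let $P$ be any dependent law and $Q=P_X\times P_Y$. For $\alpha\le1/2$ and any $N$, every $(\alpha,L)$-test has $\CC\ge L-4$ without entanglement, even with shared randomness, and $\CC\ge L/2-3$ with entanglement. Moreover,
\begin{equation}
\lim_{R\to0}\frac{E(R)}R=1,\qquad\lim_{R\to0}\frac{E^*(R)}R=2 .
\label{eq:slopes}
\end{equation}
\end{theorem}

\begin{proof}
The two lower bounds are proved in SM section~I. They imply $E(R)\le R$ and $E^*(R)\le2R$.

Conversely, fix an $(\alpha,L)$-test with $N_0$ data points and $\CC_0$ qubits. For $R\le\CC_0/N_0$, run $K=\lfloor RN/\CC_0\rfloor$ copies on disjoint data, and accept if at least $(1-2\alpha)K$ of them accept. Under $P$ the error tends to zero by the law of large numbers. Under $Q$ it is at most $2^K2^{-(1-2\alpha)KL}$. The exponent is thus at least
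\[
R\,\frac{(1-2\alpha)L-1}{\CC_0}.
\]
Insert Theorem~\ref{thm:add}, let $L\to\infty$, and then let $\alpha\to0$.
\end{proof}

For $P_\rho$, the ratio of the quantum slope to the classical slope is therefore $1/\rho^2$. No bound of the form \eqref{eq:classical} with a coefficient that vanishes as $\rho\to0$ can hold for interactive quantum protocols.

With entanglement, one reply is enough. Let $\Pi$ in Lemma~\ref{lem:amp}(a) consist of a single message from Alice. Bob has finished once he returns that message, so he can attach his measurement outcome to it. The copies used above can run in parallel. Two messages therefore attain the slope $2$, whereas one message has slope at most $2\rho^2$.

\paragraph*{Testing correlation.}
Lemma~\ref{lem:amp} spends data to save communication. To find the best exchange rate between the two, we need an initial test that is optimal in both. This requires removing the factor $\log N$ that quantum counting pays for sending an index at every iteration.

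\begin{lemma}\label{lem:base}
For $0<\rho\le1$ and $\delta\le1/4$, there is a test without entanglement that uses $O(\rho^{-2}\log\frac1\delta)$ data points and $O(\rho^{-1}\log\frac1\delta)$ qubits. It accepts $P_0$ with probability at most $\delta$, and accepts every $P_{\rho'}$ with $|\rho'|\ge\rho$ with probability at least $1-\delta$.
\end{lemma}

The test uses recursive amplitude amplification~\cite{BHMT}. Recursion was used to remove logarithmic factors from distributed search in Refs.~\cite{AA,CCH}. Here the frequent reflections act on small blocks of data, whose indices are short. The difficulty is that the empirical correlation of a small block is mostly noise. SM section~II shows that this noise reduces the amplified signal by only a constant factor.

With Theorem~\ref{thm:add}, the lemma gives $\CC\le L/2+O(1/\rho)$ for constant $\alpha$. At $L\approx1/\rho$ the quantum cost is of order $1/\rho$ and the classical cost is of order $1/\rho^3$. For limited data we obtain the following characterization.

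\begin{theorem}\label{thm:trade}
There is an absolute constant $c_0$ with the following property. Let $0<\rho\le1$, $L\ge2$ and $N\ge c_0L/\rho^2$. With or without entanglement, the least communication of a $(1/3,L)$-test of $P_\rho$ against $P_0$ on $N$ data points is
\begin{equation}
\CC=\Theta\Big(L+\frac1\rho+\frac{L}{\rho\log(N\rho^2/L)}\Big).
\label{eq:trade}
\end{equation}
\end{theorem}

The proof is in SM section~III. The assumption on $N$ loses only a constant factor, since $N=\Omega(L/\rho^2)$ is necessary even when all data are in one place.

Equation~\eqref{eq:trade} connects two regimes. At the smallest feasible data volume the cost is $\Theta(L/\rho)$. A constant fraction of the centralized exponent is then reached with $O(\rho)$ qubits per data point, where classical protocols need $\Omega(1)$ bits. More data lower the cost further, which by Eq.~\eqref{eq:classical} cannot happen classically. For $L\ge1/\rho$, the cost reaches $O(L)$ when $\log(N\rho^2/L)$ is of order $1/\rho$, and no sooner.

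\paragraph*{Least-square fitting.}
Suppose Alice holds attributes $\vec x\in[-1,1]^M$ and Bob holds a response $y\in[-1,1]$. A linear model with an intercept improves on the constant model, in population loss, exactly when some $\operatorname{Cov}(x_j,y)$ is nonzero. We test the null hypothesis that all these covariances vanish against the alternative that one has magnitude at least $\gamma$. The law of the data is otherwise unknown.

From two data points $(\vec x,y)$ and $(\vec x\,',y')$, Alice draws a random sign with mean $(x_j-x_j')/2$, and Bob draws one with mean $(y-y')/2$. Both signs are uniform, so the pair has law $P_{\rho'}$ with $\rho'=\operatorname{Cov}(x_j,y)/2$.

Run Lemma~\ref{lem:base} for each $j$ on separate data, with $\rho=\gamma/2$ and $\delta=1/(12M)$, and accept if any run accepts. This is a $(1/12,1)$-test. Under every null law it sees independent uniform signs, so one adjustment makes its null acceptance probability exactly $1/2$ for all of them. Lemma~\ref{lem:amp}(a) now gives a $(1/3,L)$-test with
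\begin{equation}
\CC\le\frac L2+O\Big(\frac{M\log(2M)}\gamma\Big).
\label{eq:lsq}
\end{equation}
The price of significance is independent of both the dimension and the effect size. Classically, Eq.~\eqref{eq:classical} requires $\Omega(L/\gamma^2)$ bits already for $M=1$.

\paragraph*{Softmax classifier.}
Now let $y$ take values in $q$ classes, each of positive probability. The population cross-entropy is convex in the model parameters. At the best model that uses only intercepts, its derivatives in the remaining parameters are proportional to $\operatorname{Cov}(x_j,1_{y=k})$. That model is therefore optimal exactly when these $Mq$ covariances vanish. The preceding construction, with the indicators $1_{y=k}$ as responses, gives Eq.~\eqref{eq:lsq} with $M$ replaced by $Mq$.

\paragraph*{Conclusion and Outlook.}
Interactive quantum communication separates the cost of detecting a dependence from the cost of certifying it. At low rate, a qubit is worth one bit of evidence against independence for every dependent source, and two bits with entanglement. For correlated bits, Theorem~\ref{thm:trade} determines how much data this requires.

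That requirement is substantial for weak signals. The tests of Theorem~\ref{thm:add} and Eq.~\eqref{eq:lsq} use a data volume that grows exponentially with $L$ or $\sqrt L$. At positive rates the volume is linear in $L$, but the slopes in Eq.~\eqref{eq:slopes} are approached only at rates exponentially small in $1/\rho$. We have also assumed noiseless local operations. Two questions remain open: the exact value of $E(R)$ at a fixed positive rate, and the exact slope when $Q$ is not a product, for which Theorem~\ref{thm:add} gives only a lower bound.

\onecolumngrid
\bigskip
\begin{center}\textbf{\large Supplementary Materials}\end{center}

\section{Lower bounds for arbitrary sources}

In this section $x$ and $y$ denote the entire inputs of Alice and Bob. Let $p_1$ be the acceptance probability under $P$, and $p_0$ the acceptance probability under $P_X\times P_Y$. We prove
\begin{equation}
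p_0\ge\frac{p_1^2}{4\cdot2^{\CC}}\quad\text{without entanglement},\qquad
p_0\ge\frac{p_1^2}{16\cdot4^{\CC}}\quad\text{with entanglement}.
\label{eq:converse}
\end{equation}
Substituting $p_1\ge1/2$ and $p_0\le2^{-L}$ gives the bounds in Theorem~\ref{thm:stein}.

\emph{Without entanglement.} We use the decomposition of Yao and Kremer~\cite{Yao,Kremer}. Purify the protocol. The initial state is a product, and sending one qubit splits each product term into two. The final state is therefore $\sum_{\tau\in\{0,1\}^{\CC}}\ket{a_\tau(x)}\ket{b_\tau(y)}$. Acceptance is a local projector, so its probability is $\Tr(A_xB_y)$ for positive semidefinite Gram matrices $A_x,B_y$ of size $2^{\CC}$.

Let $\bar A=\E A_x$, and let $\bar A^+$ be its pseudoinverse. Almost surely $A_x$ is supported on the range of $\bar A$, and hence $A_x\preceq\Tr(\bar A^+A_x)\,\bar A$. The scalar factor has mean at most $2^{\CC}$. By Markov's inequality, $A_x\preceq(2^{\CC}/\eta)\bar A$ except with probability $\eta$. The marginals agree under the two hypotheses, so
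\[
p_1\le\eta+\frac{2^{\CC}}\eta\,\E\Tr(\bar AB_y)=\eta+\frac{2^{\CC}}\eta\,p_0 .
\]
Taking $\eta=p_1/2$ proves the first bound. By convexity of the square, it also holds after averaging over shared randomness.

\emph{With entanglement.} Replace every qubit by teleportation, which uses two classical bits. For a fixed transcript, each party applies a trace-nonincreasing operation that depends only on its own input. Thus, for the shared state $\ket\psi$,
\begin{equation}
\Pr[\text{accept}\mid x,y]=\sum_{\tau\in\{0,1\}^{2\CC}}\bra\psi A_x^\tau\otimes B_y^\tau\ket\psi,\qquad0\preceq A^\tau_x,B^\tau_y\preceq I .
\label{eq:rect}
\end{equation}
Fix $\tau$, omit it from the operators, and let $p_1^\tau,p_0^\tau$ be the means of its term under the two hypotheses. For $t>0$, let $S$ project onto the eigenvectors of $\bar A=\E A_x$ with eigenvalue above $t$. Then $SA_xS\preceq S\preceq\bar A/t$ and $(I-S)\bar A(I-S)\preceq tI$. Consequently
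\[
\E_P\big\|(A_x^{1/2}S\otimes B_y^{1/2})\psi\big\|^2\le\frac{p_0^\tau}t,\qquad
\E_P\big\|(A_x^{1/2}(I-S)\otimes B_y^{1/2})\psi\big\|^2\le t .
\]
The triangle inequality gives $\sqrt{p_1^\tau}\le\sqrt{p_0^\tau/t}+\sqrt t$. Optimizing $t$ yields $p_1^\tau\le4\sqrt{p_0^\tau}$. Summing over the $4^{\CC}$ transcripts and applying Cauchy--Schwarz gives $p_1\le4\cdot2^{\CC}\sqrt{p_0}$, which is the second bound.

\section{Testing correlation without the logarithm}

We prove Lemma~\ref{lem:base}, first for $\rho/2\le|\rho'|\le\rho$. The signs $z_i=x_iy_i$ are independent with mean $\rho'$. We write $\E_{\rho'}$ for expectation under this law.

\emph{The recursion.} Let $m$ be the largest power of two not exceeding $\rho^{-2}$. Let $J$ be the largest nonnegative integer with $3^J\rho\le1/4$, or $J=0$ if there is none. In either case $1/12<3^J\rho\le1$. Set
\[
m_0=1,\qquad m_j=\min\{8\cdot16^j,\,m\}\quad(1\le j\le J).
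\]
The parties use $2^n=2^{13}m_J$ data points and establish $\ket{\Phi_n}$. All operations preserve the span of the states $\ket i\ket i$, which we abbreviate as $\ket i$.

The operator $A_0:\ket i\mapsto z_i\ket i$ needs no communication, since Alice applies $x_i$ and Bob applies $y_i$. Let $R_j$ be the reflection about the uniform superposition within each block of $m_j$ consecutive indices. To implement it, Alice sends the lowest $s=\log m_j$ qubits of her index, Bob applies $2\ket{\Phi_s}\bra{\Phi_s}-I$, and he returns the qubits. Define
\[
A_j=-A_{j-1}R_jA_{j-1}^\dagger R_jA_{j-1}.
\]
An operator and its inverse have the same cost. The cost $c_j$ of $A_j$ satisfies $c_0=0$ and $c_j\le3c_{j-1}+4(4j+3)$, so
\[
c_J\le3^J\sum_{j\ge1}(16j+12)3^{-j}=18\cdot3^J .
\]

The operator $A_j$ is real and preserves each block of size $m_j$. For one such block with uniform state $\ket u$, put $a_j=\bra uA_j\ket u$ and $b_j=\bra uA_{j-1}\ket u$. Both lie in $[-1,1]$. Expanding $R_j=2\ket u\bra u-I$ on the block gives
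\begin{equation}
a_j=3b_j-4b_j^3,\qquad b_j=\text{the average of }m_j/m_{j-1}\text{ independent copies of }a_{j-1}.
\label{eq:rec}
\end{equation}
Since $a_0=z_i$, each $a_j$ and $b_j$ is an odd function of $z$.

\emph{The noise.} Under $P_0$ these variables are symmetric. Put $v_j=9^{j-1}/m_j$. We claim that for real $\lambda$,
\begin{equation}
\E_0\cosh(\lambda b_j)\le e^{\lambda^2v_j/2},\qquad\E_0\cosh(\lambda a_j)\le e^{\lambda^29^j/(2m_j)} .
\label{eq:subg}
\end{equation}
The second inequality holds for $j=0$. The second inequality at level $j-1$ implies the first at level $j$, by independence and symmetry. The first implies the second at the same level, because $|a_j|\le3|b_j|$. This proves the claim. Taking $\lambda^2=6/v_j$ and using $\cosh t\ge t^6/720$ gives $\E_0b_j^6\le67v_j^3$.

\emph{The signal.} The likelihood ratio of a block is $\prod_i(1+\rho'z_i)$. Its odd part $\Lambda$ satisfies
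\[
\E_0\Lambda^2=\sum_{k\text{ odd}}\binom{m_j}k\rho'^{2k}\le\sinh(m_j\rho'^2)\le1.18\,m_j\rho'^2 ,
\]
since $m_j\rho'^2\le1$. Because $b_j^3$ is odd, Cauchy--Schwarz gives
\[
|\E_{\rho'}b_j^3|=|\E_0\Lambda b_j^3|\le9|\rho'|\sqrt{m_j}\,v_j^{3/2}=3^{j+1}|\rho'|\,v_j .
\]
Let $\mu_j=\E_{\rho'}a_j$, so that $\mu_0=\rho'$. By Eq.~\eqref{eq:rec}, $\mu_j=3\mu_{j-1}-4\E_{\rho'}b_j^3$. For $J\ge1$ it follows that
\[
\Big|\frac{\mu_J}{3^J\rho'}-1\Big|\le12\sum_{j=1}^Jv_j
\le12\Big(\sum_{j\ge1}\frac{9^{j-1}}{8\cdot16^j}+\frac{9^J}{8m}\Big)
\le12\Big(\frac1{56}+\frac1{64}\Big)<\frac12 ,
\]
where we used $m>1/(2\rho^2)$ and $3^J\rho\le1/4$. Hence $|\mu_J|\ge3^J|\rho'|/2>1/48$. This also holds when $J=0$.

\emph{The test.} After applying $A_J$, Alice sends her index register, and Bob checks whether the state is $\ket{\Phi_n}$. The check passes with probability $\bar a^2$, where $\bar a$ is the average of $2^{13}$ independent copies of $a_J$. We have
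\[
\E_0\bar a^2\le\frac1{8192},\qquad\E_{\rho'}\bar a^2\ge\mu_J^2>\frac1{2304}.
\]
The cost is $c_J+2n=O(1/\rho)$, and the number of data points is $O(1/\rho^2)$. Repeating on fresh data $O(\log(1/\delta))$ times and thresholding the number of passes reduces both errors to $\delta$.

To cover all $|\rho'|\ge\rho$, run this test at the scales $\rho_t=\min\{1,2^t\rho\}$ for $t=1,2,\ldots$, stopping when the scale reaches $1$. Use error $\delta2^{-t}$ at scale $t$, and accept if any run accepts. Since $\rho_t\ge2^{t-1}\rho$, the total communication is $\sum_tO\big((t+\log\frac1\delta)/\rho_t\big)=O(\rho^{-1}\log\frac1\delta)$. The data volume is bounded in the same way, with $\rho_t^2$ in place of $\rho_t$. \qed

\section{Communication, data volume and significance}

We prove Theorem~\ref{thm:trade}. Write $G=\log(N\rho^2/L)\ge\log c_0$, and assume $c_0\ge2$.

\emph{Upper bound, without entanglement.} Use Lemma~\ref{lem:base} with $\delta=1/36$, followed by one stage of Lemma~\ref{lem:amp}(b). For every $\ell$ this gives a $(1/9,\ell)$-test with $2\ell+O(1/\rho)$ qubits and at most $k2^\ell/\rho^2$ data points, where $k$ is an absolute constant. Choose
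\[
\ell=\min\{\lfloor G-\log(2k)\rfloor,\,4L\},\qquad K=\lceil4L/\ell\rceil .
\]
For large enough $c_0$ we have $\ell\ge4$ and $\ell\ge\min\{G/2,4L\}$. Then $K\le8L/\ell\le2L$, so $K$ copies of the test fit into $N$ data points. Accept if at least half of the copies accept.

By Markov's inequality, the error under $P_\rho$ is at most $2/9$. Under $P_0$ it is at most $2^K2^{-K\ell/2}\le2^{-K\ell/4}\le2^{-L}$. The communication is $O(K\ell+K/\rho)$. Since $K\ell\le8L$ and $K\le\max\{16L/G,2\}$, this is the bound in Eq.~\eqref{eq:trade}.

\emph{Lower bound, with entanglement.} Without communication, the deciding party has the same view under both hypotheses. So $\CC\ge1$, and Theorem~\ref{thm:stein} gives $L\le2\CC+6\le8\CC$. This suffices when $\rho>1/2$, so assume $\rho\le1/2$.

We reduce to a polynomial in the manner of Refs.~\cite{Razborov,LS}. Polynomial bounds for quantum algorithms with small error go back to Ref.~\cite{BCWZ}. Let $f(z)$ be the acceptance probability under $P_z$, for $z\in[-1,1]$. Expand the operators in Eq.~\eqref{eq:rect} in the Fourier basis of $\{\pm1\}^N$:
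\[
f(z)=\sum_jf_jz^j=\sum_\tau\sum_{T\subseteq[N]}z^{|T|}\bra\psi\hat A^\tau_T\otimes\hat B^\tau_T\ket\psi .
\]
By Parseval, $\sum_T\|(\hat A_T^\tau\otimes I)\psi\|^2\le1$, and the same holds for $\hat B^\tau_T$. Cauchy--Schwarz then gives $\sum_j|f_j|\le4^{\CC}$.

Let $g$ be the truncation of $f$ to degree $D=2\CC+L+3\le13\CC$. On $[-1/2,1/2]$ we have $|f-g|\le2^{-L-3}\le1/32$. Thus $|g|\le2$ on this interval, $g(\rho)\ge5/8$, and $|g(0)|\le9/32$.

Bernstein's lemma states that a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded at any complex $\zeta$ by $|\zeta+\sqrt{\zeta^2-1}|^D$, with the branch of modulus at least $1$. This quantity is at most $e^{D|\zeta|}$. Therefore
\begin{equation}
|g(z)|\le2e^{2D|z|}\qquad\text{for all complex }z .
\label{eq:growth}
\end{equation}
In particular $|g(z)-g(0)|\le16$ on the disc $|z|\le1/D$. If $\rho\le1/D$, the Schwarz lemma gives $1/3\le g(\rho)-g(0)\le16D\rho$. In all cases
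\begin{equation}
D\rho\ge1/48 ,
\label{eq:Drho}
\end{equation}
which proves $\CC=\Omega(1/\rho)$.

The last term of Eq.~\eqref{eq:trade} arises because $N$ data points cannot resolve very small correlations. Put $r=\sqrt{L/(4N)}=2^{-1-G/2}\rho$. The likelihood ratio of $P_z^N$ to $P_0^N$ has second moment $(1+z^2)^N$. For real $|z|\le r$, Cauchy--Schwarz gives
\[
f(z)\le\sqrt{f(0)}\,(1+z^2)^{N/2}\le2^{-L/2}e^{L/8}\le2^{-L/4},
\]
so $|g|\le2\cdot2^{-L/4}$ on $[-r,r]$.

Consider $h(w)=g\big(\frac r2(w+w^{-1})\big)$, which is analytic for $w\ne0$. Choose $w_1>1$ with $\frac r2(w_1+w_1^{-1})=\rho$. Then $w_1\le2\rho/r=2^{2+G/2}$. On $|w|=1$ we have $|h|\le2\cdot2^{-L/4}$. On $|w|=2w_1$ the argument of $g$ has modulus at most $2\rho$, so $|h|\le2e^{4D\rho}$ by Eq.~\eqref{eq:growth}. Hadamard's three-circle theorem now gives
\[
\frac58\le|h(w_1)|\le2\cdot2^{-\theta L/4}e^{4D\rho},\qquad\theta=\frac1{\log(2w_1)}\ge\frac1{3+G/2}.
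\]
Together with Eq.~\eqref{eq:Drho}, this yields $\theta L/4\le2+6D\rho\le102D\rho$. Since $D\le13\CC$ and $G\ge1$, we conclude that $\CC=\Omega(L/(\rho G))$. \qed

\section{One quantum message}

Suppose Alice sends a single message of $\CC$ qubits and Bob decides. Let $X$ and $Y$ be their inputs, drawn from $P_\rho^N$. Let $B$ consist of the message and Bob's share of any prior entanglement. We show that $(1-\alpha)L\le2\rho^2\CC+1$. The argument is the usual tensorization of strong data processing, with quantum side information.

First let a uniform sign select one of two states $\omega\pm\Delta$. Let $\chi(t)$ be the Holevo information of the pair $\omega\pm t\Delta$, in nats. For a density matrix $\sigma$, the entropy is
\[
-\Tr\sigma\ln\sigma=-1+\int_0^\infty\Big[\ln\det(I+\sigma/s)-\frac1{1+s}\Big]ds .
\]
With $K_s=(\omega+sI)^{-1/2}\Delta(\omega+sI)^{-1/2}$, which has norm below $1$, this gives
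\[
\chi(t)=-\frac12\int_0^\infty\ln\det(I-t^2K_s^2)\,ds .
\]
By convexity, $-\ln(1-t^2u)\le-t^2\ln(1-u)$ for $0\le u<1$ and $|t|\le1$. Hence $\chi(\rho)\le\rho^2\chi(1)$.

Apply this to coordinate $i$, conditioned on $X_{<i}$. Since $Y_{<i}$ is obtained from $X_{<i}$ by independent noise,
\[
I(Y;B)=\sum_iI(Y_i;BY_{<i})\le\sum_iI(Y_i;B\mid X_{<i})\le\rho^2\sum_iI(X_i;B\mid X_{<i})=\rho^2I(X;B)\le2\rho^2\CC .
\]
The last step holds because Bob's initial share is independent of $X$, and each qubit adds at most two bits of mutual information.

Under $P_0$, Bob's state on $YB$ is the product of the marginals of his state under $P_\rho$. The relative entropy between these two states is therefore $I(Y;B)$. Applying data processing to his decision gives $(1-\alpha)L-1\le I(Y;B)$, as claimed. \qed

\end{document}
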